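# Sharp Approximation Ratios of Gradient Guided Diffusion for Chance Constrained Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Chance constrained programming (CCP) can be approached by training a diffusion model on feasible points and adding the negative objective gradient to its score, as in the GGDOpt method of Zhang, Wang and Liu. We determine how far from optimal this first-order guidance can be at zero temperature, for exact scores and strongly convex objectives with condition number $\kappa$. First, its worst-case cost ratio over all compact supports is exactly $\kappa$. Second, convexity of the support saves only a logarithm: the worst-case ratio is then $(1+o(1))\,\kappa/(2e\ln\kappa)$, and a line segment attains it. Third, a different use of the same model attains ratio $\max\{1,\kappa/k\}$ when the risk may grow by an integer factor $k$, and it is asymptotically exact on convex supports. We extend this trade-off to all real factors and show that no polynomial-time method improves any point of it unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In particular, no efficient guidance with feasible output has a better worst-case ratio than first-order guidance.

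## 1 Introduction

### 1.1 Problem formulation

For a random vector $h$, consider the CCP

$$
\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad x\in\mathcal X_\rho=\{x\mid \operatorname{risk}(x)\le\rho\},\qquad \operatorname{risk}(x)=1-\operatorname{Prob}_h\{g(x,h)\ge0\}. \tag{1}
$$

We are given a diffusion model of a distribution $p_0$ with compact support $\mathcal D\subseteq\mathcal X_\rho$. The support may be a continuum, or a finite set too large to enumerate. Let $x^\circ$ be the unconstrained minimizer of $f$, and write

$$
f^\circ=f(x^\circ)\ \le\ f^c=\min_{\operatorname{conv}\mathcal D}f\ \le\ f^*=\min_{\mathcal D}f .
$$

When $f^*>f^\circ$, the *cost ratio* of a random output $x$ is $(\mathbb Ef(x)-f^\circ)/(f^*-f^\circ)$. Its *risk inflation* is $\mathbb E\operatorname{risk}(x)/\rho$.

### 1.2 Related works

GGDOpt (Zhang, Wang and Liu, 2025) targets the distribution proportional to $p_0e^{-\beta f}$. Its convergence theorem assumes that the guided score is uniformly close to the score of this target. Its first-order implementation uses the guidance $-\beta\nabla f(x_t)$, which falls outside that assumption when the data score is exact and $f$ is strongly convex (Section 2.2).

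Other guarantees for gradient guidance restrict the geometry of the data. Guo et al. (2024) treat linear score models, and Kharitenko et al. (2025) obtain stationarity on manifolds. Zhang et al. (2026) move the gradient step inside the denoiser and prove global convergence on convex sets and stationarity on manifolds. For CCP, Liu et al. (2026) replace gradient guidance by a particle system, whose error includes a particle approximation term.

On the negative side, sampling quadratic tilts of a diffusion model is intractable (Gupta et al., 2024; Bruna and Han, 2024), even at rank one (Moitra et al., 2026). These results do not identify the best achievable objective value. This leaves the following question: **how close to the optimum does strong gradient guidance get on an arbitrary feasible set, and can any efficient use of the model get closer?**

Trading risk for cost goes back at least to Xie and Ahmed (2020), who prove inapproximability for general CCP and give a bicriteria algorithm for explicit covering constraints. A related trade-off occurs in sparse optimization. There an $O(\kappa)$ increase in sparsity suffices (Axiotis and Sviridenko, 2020), and $O(\kappa^{1-\gamma})$ is ruled out under a small-set expansion hypothesis (Lin et al., 2026), with $\kappa$ a restricted condition number. Our trade-off concerns constraints accessed only through a score, and its constants are exact.

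### 1.3 Our contributions

- **A global guarantee without geometric assumptions.** First-order guidance returns a feasible point with limiting cost ratio at most $\kappa$. Two-point data sets show that this is sharp (Theorem 1).
- **The sharp ratio on convex supports.** The worst case is $(1+o(1))\kappa/(2e\ln\kappa)$. Thus even a convex problem can remain far from solved as $\beta\to\infty$ (Theorem 2).
- **The optimal exchange between cost and risk.** A sampler without backpropagation attains an explicit cost–risk curve (Theorem 3). Improving it is NP-hard, even for quadratic objectives and linear chance constraints (Theorem 4).

### 1.4 Organization

Section 2 describes the guided process, and Section 3 gives the new sampler. Section 4 states the results, Section 5 presents the extremal examples, and Section 6 concludes. All proofs are in Appendix B.

## 2 Guided sampling at low temperature

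### 2.1 Diffusion models

We use the variance exploding process $p_t=p_0*\mathcal N(0,tI)$. Other schedules $dx=b(t)dB_t$ reduce to it by a time change. Define the posterior and its mean by

$$
\pi_{t,x}(dz)\propto e^{-\|z-x\|^2/(2t)}p_0(dz),\qquad m_t(x)=\int z\,\pi_{t,x}(dz)=x+t\nabla\log p_t(x).
$$

One score evaluation therefore gives $m_t(x)$. We also use the standard time-reversal fact that the unguided reverse process, started from $x$ at time $t$, ends with law $\pi_{t,x}$.

### 2.2 Gradient guidance

First-order GGDOpt runs the following equation as $t$ decreases from $T$ to $0$:

$$
dx_t=-\big[\nabla\log p_t(x_t)-\beta\nabla f(x_t)\big]dt+d\bar B_t. \tag{2}
$$

**Assumption 1.** The objective is $C^2$, with $\mu I\preceq\nabla^2f\preceq LI$, $\mu>0$ and $\kappa=L/\mu$. The score is exact, $T>0$ is fixed, and $\mathbb E\|x_T\|^2$ is bounded uniformly in $\beta$.

The exact guidance for $p_0e^{-\beta f}$ is a difference of two posterior means divided by $t$. Its norm is at most $\operatorname{diam}(\mathcal D)/t$, whereas $\beta\nabla f$ is unbounded. So (2) has to be analyzed directly.

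Put $\tau=\beta Lt$. As $\tau$ decreases, the process has drift

$$
\frac{m_t(x)-x}{\tau}-\frac{\nabla f(x)}L \tag{3}
$$

and noise of size $(\beta L)^{-1/2}$. Raising $\beta$ removes noise, but it does not lengthen the rescaled period in which the two terms of (3) compete. This is why an error can persist in the limit.

## 3 A relaxed sampler for CCP

The sampler has two stages and works at the noise level $t=1/(\beta\mu)$.

### 3.1 Stage 1: relaxation

The first stage builds a distribution $\nu$ on $\mathcal D$ with a small value of

$$
\Psi(\nu)=f(\bar\nu)+\frac\mu2\operatorname{Var}(\nu),
$$

where $\bar\nu$ is the mean and $\operatorname{Var}(\nu)=\mathbb E_\nu\|z-\bar\nu\|^2$. This functional is convex in $\nu$ and agrees with $f$ on point masses. We apply the conditional gradient method (Frank and Wolfe, 1956; Bach, 2015), with the denoiser solving each subproblem approximately. The update has the same form as that of Zhang et al. (2026). Here the step is $1/\mu$, the noise is fixed, and the iterates represent distributions.

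### 3.2 Stage 2: sampling and averaging

The second stage averages $k$ independent draws from $\nu$, as in Maurey's argument (Pisier, 1981). Averaging divides the variance by $k$. For constraints that are convex in $x$, the risk is then at most $k\rho$.

> **Algorithm 1.** Input: $\beta>0$, an integer $J\ge1$, and a risk inflation $r\ge1$.
>
> 1. Set $t=1/(\beta\mu)$ and $y_0=m_t(0)$.
> 2. For $j=0,\dots,J-1$, set $u_j=y_j-\nabla f(y_j)/\mu$ and $y_{j+1}=y_j+\frac{2}{j+2}\big(m_t(u_j)-y_j\big)$.
> 3. Draw $k\in\{\lfloor r\rfloor,\lceil r\rceil\}$ with mean $r$.
> 4. Independently for $i=1,\dots,k$, draw $j\in\{0,\dots,J-1\}$ with probability $\frac{2(j+1)}{J(J+1)}$. Run the unguided reverse process from $u_j$ at time $t$, and call its output $z_i$.
> 5. Return $\hat x=(z_1+\dots+z_k)/k$.

## 4 Approximation analysis

Let $\mathcal R(\kappa)$ be the supremum of the limit superior, as $\beta\to\infty$, of the cost ratio of (2). The supremum is over all dimensions and all instances satisfying Assumption 1 with $f^*>f^\circ$. Let $\mathcal R_{\rm cvx}(\kappa)$ be the same supremum restricted to convex $\mathcal D$.

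### 4.1 Arbitrary supports

**Theorem 1.** Under Assumption 1, the output $x_0=\lim_{t\downarrow0}x_t$ of (2) exists and belongs to $\mathcal D$ almost surely. As $\beta\to\infty$,

$$
\mathbb Ef(x_0)-f^\circ\le\frac L2\operatorname{dist}(x^\circ,\mathcal D)^2+o(1)\le\kappa(f^*-f^\circ)+o(1).
$$

If $\mathcal D$ is finite, the error term is $O(\beta^{-1/3})$. Moreover, $\mathcal R(\kappa)=\kappa$.

The same bound holds for the point of $\mathcal D$ nearest to $x^\circ$. The guided process need not return that point, but it inherits the guarantee whatever the shape of $\mathcal D$.

### 4.2 Convex supports

**Theorem 2.** As $\kappa\to\infty$,

$$
\mathcal R_{\rm cvx}(\kappa)=(1+o(1))\,\frac{\kappa}{2e\ln\kappa}.
$$

The lower bound is attained by quadratic objectives and uniform distributions on segments in $\mathbb R^2$.

Most of the worst-case loss is therefore present without any nonconvexity or score error.

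### 4.3 The cost–risk trade-off

**Assumption 2.** For every $h$, the set $\{x\mid g(x,h)\ge0\}$ is convex.

This includes linear chance constraints and allows $\mathcal X_\rho$ to be nonconvex. Let $\ell:[1,\infty)\to(0,1]$ be the piecewise linear function with $\ell(k)=1/k$ at the integers. It is convex and decreasing. Set

$$
\alpha_\kappa(r)=\max\{1,\kappa\,\ell(r)\},\qquad F_\beta=-\frac1\beta\ln\int e^{-\beta f}dp_0 .
$$

We have $F_\beta\to f^*$ as $\beta\to\infty$. If $p_0$ is uniform on $N$ points, then $F_\beta\le f^*+(\ln N)/\beta$.

**Theorem 3.** Under Assumptions 1 and 2, Algorithm 1 satisfies $\operatorname{risk}(\hat x)\le k\rho$ almost surely, so its risk inflation is at most $r$. Furthermore,

$$
\mathbb Ef(\hat x)-f^c\le\alpha_\kappa(r)\left(F_\beta-f^c+\frac{2(L-\mu)\operatorname{diam}(\mathcal D)^2}{J+1}\right).
$$

Assumption 2 is not needed when $r=1$.

Since $f^c\ge f^\circ$ and $\alpha_\kappa(r)\ge1$, the cost ratio is at most $\alpha_\kappa(r)$ in the limit $\beta,J\to\infty$. Two cases are worth recording.

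- For $r=1$, the output is feasible and its limiting excess cost over $f^*$ is at most $(\kappa-1)(f^*-f^c)$. This vanishes on convex supports.
- For $r=\lceil\kappa\rceil$, the limiting cost is at most $f^*$. With a model conditioned on the risk level $\rho/\lceil\kappa\rceil$, the output is feasible for (1) and matches the best cost in that model's support.

**Theorem 4.** Fix a rational $\kappa>1$, a real $r\ge1$, and $1\le\alpha<\alpha_\kappa(r)$. There is a constant $\rho\in(0,1)$ for which, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm guarantees both cost ratio $\alpha$ and risk inflation $r$. This holds even when:

- $f$ is quadratic with condition number at most $\kappa$;
- $g$ is affine in $x$, and $h$ has an explicitly given finite distribution;
- $p_0$ is uniform on all of $\mathcal X_\rho$, and the algorithm may query its score, the Jacobian of its score, and samples from $\pi_{t,x}$.

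Thus $\alpha_\kappa$ is the optimal curve. Since $\alpha_\kappa(1)=\kappa$, second-order information, backpropagation and polynomially many particles cannot improve the worst-case ratio of Theorem 1.

## 5 Worst-case examples

Both examples use $f(x)=\frac12(x_1^2+x_2^2/\kappa)$ on $\mathbb R^2$ and a uniform $p_0$. Subscripts $1,2$ denote coordinates. The claims are proved in Appendices B.2 and B.3.

### 5.1 Two feasible points

Take $\mathcal D=\{(1,0),(0,a)\}$ with $1<a<\sqrt\kappa$. The optimum is $(0,a)$, but (2) returns $(1,0)$ with probability tending to one. The limiting ratio is $\kappa/a^2$.

### 5.2 A feasible segment

Choose $\theta\in(0,\pi/4)$ with $\sigma:=\sin^2\theta=1/(2\ln\kappa)$, and take

$$
\mathcal D=\{x\mid x_1\cos\theta+x_2\sin\theta=1,\ \|x\|\le2/\sin\theta\}.
$$

Here $2f^*=1/(1-\sigma+\kappa\sigma)\le2\ln\kappa/\kappa$. For large $\kappa$, the output of (2) nevertheless satisfies

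$$
\liminf_{\beta\to\infty}2\,\mathbb Ef(x_0)\ge(e^{-1/2}-3\sigma)^2 .
$$

## 6 Conclusion

At zero temperature, first-order gradient guidance has worst-case ratio $\kappa$, and no efficient method does better on general CCP unless $\mathrm{NP}\subseteq\mathrm{BPP}$. On convex supports it still loses a factor of order $\kappa/\ln\kappa$. Relaxation followed by unguided sampling removes that loss and converts extra risk into lower cost at the optimal rate.

## A Limitations and future works

The analysis uses exact scores and continuous-time variance exploding sampling. Each reverse run in Algorithm 1 counts as one use of the model. Learned scores, discretization and variance preserving dynamics are not treated, and we report no numerical experiments. Theorem 4 uses a small constant $\rho$ that depends on $\kappa$, $r$ and $\alpha$, so a better curve may exist at a prescribed risk level.

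## B Technical appendices

### B.1 Estimates for the guided process

In Appendices B.1–B.3, normalize $x^\circ=0$ and $f^\circ=0$. Put

$$
R=\max_{z\in\mathcal D}\|z\|,\qquad b=\beta L,\qquad \varepsilon=n/b,\qquad X(\tau)=x_{\tau/b}.
$$

A dot denotes $-d/d\tau$, the derivative in the direction of sampling. Constants in $O(\cdot)$ may depend on the instance but not on $\beta$. Define

$$
Q=\frac{2f}L,\qquad w=\frac{\nabla f}{L},\qquad U_t(x)=-2t\ln\int e^{-\|x-z\|^2/(2t)}p_0(dz),\qquad \xi=x-m_t(x).
$$

Inside expectations, these are evaluated at $x=X(\tau)$ and $t=\tau/b$.

Smoothness of $f$ and the identity $U_t(x)=\mathbb E_{\pi_{t,x}}\|x-z\|^2+2t\,\mathrm{KL}(\pi_{t,x}\|p_0)$ give

$$
\|w\|^2\le Q\le\|x\|^2,\qquad \max\{\|\xi\|^2,\operatorname{dist}(x,\mathcal D)^2\}\le U_t. \tag{4}
$$

Also $U_t(x)\le\max_{z\in\mathcal D}\|x-z\|^2$ by definition. Since $\nabla Q=2w$ and $\nabla U_t=2\xi$, both $\sqrt Q$ and $\sqrt{U_t}$ are 1-Lipschitz. Every neighborhood of a nearest point has positive mass. Hence $U_t\to\operatorname{dist}(\cdot,\mathcal D)^2$ as $t\downarrow0$, pointwise and therefore locally uniformly.

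Away from $t=0$, the drift is locally Lipschitz with linear growth, so (2) has a unique solution with finite second moments. The heat equation gives

$$
-\partial_tU+\tfrac12\Delta U=n+(\|\xi\|^2-U)/t .
$$

Itô's formula with the drift $-\xi/\tau-w$ now yields

$$
\begin{aligned}
(\mathbb EQ)^{\displaystyle\cdot}&\le-2\,\mathbb E\big[\langle w,\xi\rangle/\tau+\|w\|^2\big]+\varepsilon,\\
(\mathbb EU)^{\displaystyle\cdot}&=-\mathbb E\big[(U+\|\xi\|^2)/\tau+2\langle w,\xi\rangle\big]+\varepsilon .
\end{aligned} \tag{5}
$$

The stochastic integrals have mean zero because both gradients grow at most linearly.

**Lemma 1.** The moment $M(\tau)=\mathbb E\|X(\tau)\|^2$ is at most $\max\{\mathbb E\|x_T\|^2,R^2,\kappa\varepsilon\}$. Moreover,

$$
M(\tau)\le e^{-(bT-\tau)/\kappa}\,\mathbb E\|x_T\|^2+\kappa^2R^2/\tau^2+\kappa\varepsilon .
$$

*Proof.* Strong convexity gives $\dot M\le\frac2\tau\mathbb E\langle X,m_t(X)-X\rangle-2M/\kappa+\varepsilon$. The first term is at most $(R^2-M)/\tau$, which proves the first claim. It is also at most $M/\kappa+\kappa R^2/\tau^2$, and Grönwall's inequality proves the second. $\square$

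The next lemma bounds the final cost by the intermediate quantity

$$
\Phi(\tau)=\mathbb E[\tau Q+U].
$$

**Lemma 2.** The limit $x_0$ exists and lies in $\mathcal D$ almost surely. As $\beta\to\infty$, uniformly for $1\le\tau_1\le b^{1/3}$,

$$
\mathbb EQ(x_0)\le(1+1/\tau_1)\,\Phi(\tau_1)+O(b^{-1/3}). \tag{6}
$$

Furthermore, $\lim_{\tau\downarrow0}\limsup_{\beta\to\infty}\|x_0-X(\tau)\|_{L^2}=0$.

*Proof.* Fix any $\tau_1\in(0,bT]$. For $\tau\le\tau_1$, let $c$ solve

$$
\dot c=\frac{1-c}{\tau}-c,\qquad c(\tau_1)=\frac1{1+\tau_1}.
$$

Substitution shows that $1/(1+\tau)$ is a supersolution and that $1/(2+\tau)$ and $1-\sqrt\tau$ are subsolutions. Hence

$$
\max\Big\{\frac1{2+\tau},\,1-\sqrt\tau\Big\}\le c\le\frac1{1+\tau},\qquad \dot c\ge0. \tag{7}
$$

Consider the Lyapunov function

$$
V=\mathbb E\Big[\frac Qc+\frac U{1-c}\Big].
$$

When we differentiate it using (5), the coefficient of $Q$ is $-\dot c/c^2$ and that of $U$ is $-c/(1-c)^2$. Both are nonpositive, so (4) lets us replace $Q$ by $\|w\|^2$ and $U$ by $\|\xi\|^2$. The resulting terms form a perfect square:

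$$
\dot V\le-\Big(c+\frac{1-c}\tau\Big)\,\mathbb E\Big\|\frac wc+\frac\xi{1-c}\Big\|^2+\frac\varepsilon c+\frac\varepsilon{1-c}\le\varepsilon\Big(3+\tau+\frac1\tau\Big).
$$

Integration gives

$$
V(\tau)\le W(\tau):=(1+1/\tau_1)\Phi(\tau_1)+\varepsilon\big(3\tau_1+\tau_1^2/2+\ln(\tau_1/\tau)\big).
$$

By (7), $\mathbb EQ\le W$ and $\mathbb EU\le\sqrt\tau\,W$.

Let $s\le\tau\le\min\{1,\tau_1\}$. By (4), the $L^2$ norm of the drift at time $s$ is at most

$$
2s^{-3/4}\Big(\sqrt{W(\tau)}+\sqrt{\varepsilon\ln(\tau/s)}\Big).
$$

This is integrable at $s=0$, so $X(s)$ converges almost surely and in $L^2$. Adding the Brownian increment, we obtain

$$
\|x_0-X(\tau)\|_{L^2}\le16\,\tau^{1/4}\big(\sqrt{W(\tau)}+\sqrt\varepsilon\big). \tag{8}
$$

Since $\mathbb E\operatorname{dist}(X(s),\mathcal D)^2\le\sqrt s\,W(s)\to0$, the limit lies in $\mathcal D$.

For $1\le\tau_1\le b^{1/3}$, Lemma 1 gives $\Phi(\tau_1)=O(1)$. Taking $\tau=b^{-2}$ in (8) and using that $\sqrt Q$ is 1-Lipschitz proves (6). Taking $\tau_1=1$ in (8) proves the last claim. $\square$

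### B.2 Proof of Theorem 1

*Upper bound.* Take $\tau_1=b^{1/3}$, which corresponds to $t_1=b^{-2/3}$. Lemma 1 gives $M(\tau_1)=O(b^{-2/3})$. By (4) and the Lipschitz bound on $\sqrt{U_t}$,

$$
\Phi(\tau_1)\le\tau_1M(\tau_1)+\Big(\sqrt{U_{t_1}(0)}+\sqrt{M(\tau_1)}\Big)^2=U_{t_1}(0)+O(b^{-1/3}).
$$

Thus (6) gives $\mathbb Ef(x_0)\le\frac L2U_{t_1}(0)+O(b^{-1/3})$, and $U_{t_1}(0)\to\operatorname{dist}(0,\mathcal D)^2$. If $\mathcal D$ is finite and $z$ is a point of it nearest to $0$, then

$$
U_{t_1}(0)\le\|z\|^2+2t_1\ln\big(1/p_0(\{z\})\big),
$$

which gives the stated rate. Strong convexity gives $\frac\mu2\operatorname{dist}(0,\mathcal D)^2\le f^*$.

*Sharpness.* The case $\kappa=1$ is immediate. For $\kappa>1$, use the instance of Section 5.1. Choose $\eta\in(0,1)$ so small that, on $G=\{x_1\ge-\eta,\ x_2\le\eta\}$,

$$
\|x-(0,a)\|^2-\|x-(1,0)\|^2=a^2-1+2x_1-2ax_2\ge\eta .
$$

On $G$, the second coordinate of $m_t(x)$ is at most $ae^{-\eta/(2t)}$.

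Consider the drift of (2) in the direction of sampling. Its first coordinate is nonnegative whenever $x_1\le0$. Its second coordinate is at most $ae^{-\eta/(2t)}/t$ whenever $x\in G$ and $x_2\ge0$. Apply these bounds from the last zero of each coordinate, or from $t_1$ if there is none. From time $t_1$ until the process leaves $G$, both $-x_1$ and $x_2$ are then at most

$$
\|x_{t_1}\|+\sup_{s,s'\le t_1}\|\bar B_s-\bar B_{s'}\|+\int_0^{t_1}\frac{ae^{-\eta/(2t)}}t\,dt .
$$

This tends to zero in probability. So with probability tending to one, the process stays in $G$ and ends in $G\cap\mathcal D=\{(1,0)\}$. The ratio tends to $\kappa/a^2$, and we let $a\downarrow1$. $\square$

### B.3 Proof of Theorem 2

Let $P$ be the projection onto the convex set $\mathcal D$. In this proof, $o(1)$ refers to $\beta\to\infty$ for a fixed instance, uniformly for $\tau$ in compact subsets of $(0,\infty)$.

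Since $m_t(x)\in\mathcal D$, the projection inequality and (4) give

$$
\|m_t(x)-Px\|^2\le U_t(x)-\operatorname{dist}(x,\mathcal D)^2\le4R\|x\|+R^2 .
$$

The middle expression tends to zero locally uniformly. The moment bound of Lemma 1 therefore implies

$$
\mathbb E\big[U-\operatorname{dist}(X,\mathcal D)^2\big]=o(1),\qquad \mathbb E\|m_t(X)-PX\|^2=o(1). \tag{9}
$$

*Upper bound.* Let $x^*$ minimize $f$ on $\mathcal D$, and set

$$
Q^*=Q(x^*),\quad v=\xi+\tau w,\quad Y=\tau\,\mathbb EQ,\quad Z=\mathbb E\|X-x^*\|^2,\quad S=\mathbb E\langle v,X-x^*\rangle .
$$

Note that $0\le Y\le\Phi$. Let a prime denote $-\tau\,d/d\tau$. From (4), (5) and Itô's formula,

$$
\Phi'\le-Y-2\,\mathbb E\|v\|^2+o(1),\qquad Z'=-2S+o(1). \tag{10}
$$

Convexity of $\mathcal D$ gives $\langle x-Px,x-x^*\rangle\ge\operatorname{dist}(x,\mathcal D)^2$. Strong convexity of $f$ gives $2\langle w,x-x^*\rangle\ge Q-Q^*+\|x-x^*\|^2/\kappa$. Together with (9), these yield

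$$
S\ge\Phi-\frac Y2-\frac{\tau Q^*}2+\frac{\tau Z}{2\kappa}-o(1). \tag{11}
$$

For large $\kappa$, put

$$
\tau_+=\frac\kappa{\ln\kappa},\qquad \tau_-=\ln\kappa,\qquad \Lambda=\ln\frac{\tau_+}{\tau_-}-1>1 .
$$

Parametrize $\tau=\tau_+e^{-\lambda-1}$, so that the prime is $d/d\lambda$ and $\lambda=\Lambda$ corresponds to $\tau_-$. We integrate over three ranges.

*(i) The range $\tau\ge\tau_+$.* By (10) and (11), $\dot Z\le Q^*-Z/\kappa+o(1)$. Integrate from a fixed $\tau_2>\tau_+$, let $\beta\to\infty$, and then let $\tau_2\to\infty$. Since $Z$ is uniformly bounded, we get $Z(\tau_+)\le\kappa Q^*+o(1)$.

*(ii) The range $-1\le\lambda\le1$.* Here

$$
\Big(\frac{\lambda+1}2\Phi+\frac Z2\Big)'\le\frac\Phi2-S+o(1)\le\frac{\tau Q^*}2+o(1).
$$

Hence $\Phi+Z/2\le(\kappa+\tau_+)Q^*/2+o(1)$ at $\lambda=1$.

*(iii) The range $1\le\lambda\le\Lambda$.* Use the weights

$$
A=\lambda e^{\lambda/\Lambda},\qquad C=\tfrac12(1-\lambda/\Lambda)e^{\lambda/\Lambda}.
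$$

They satisfy

$$
A'=\frac{2A}\Lambda+2C,\qquad C'=-\frac A{2\Lambda^2},\qquad 0\le A'\le\min\{2A,2e\}.
$$

Expanding $\mathbb E\|v-(X-x^*)/(2\Lambda)\|^2\ge0$ gives $2\,\mathbb E\|v\|^2\ge2S/\Lambda-Z/(2\Lambda^2)$. By (10) and (11),

$$
\begin{aligned}
(A\Phi+CZ)'&\le A'(\Phi-S)-AY+o(1)\\
&\le(A'/2-A)Y+A'\tau Q^*/2+o(1)\le e\,\tau Q^*+o(1).
\end{aligned}
$$

Since $A(\Lambda)=e\Lambda$ and $C(\Lambda)=0$, integration and (ii) give

$$
e\Lambda\,\Phi(\tau_-)\le\Big(e^{1/\Lambda}\,\frac{\kappa+\tau_+}2+e\tau_+\Big)Q^*+o(1).
$$

Applying (6) with $\tau_1=\tau_-$, we conclude that

$$
\mathcal R_{\rm cvx}(\kappa)\le\frac{1+1/\tau_-}{e\Lambda}\Big(e^{1/\Lambda}\,\frac{\kappa+\tau_+}2+e\tau_+\Big)\sim\frac{\kappa}{2e\ln\kappa}.
$$

The constant $1/(2e)$ also appears in the exact rate of alternating projections (Zamani and Glineur, 2024). Step (iii) is a continuous-time counterpart of that estimate.

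*Lower bound.* Use the instance of Section 5.2, where $L=1$. Fix $\tau_2>\kappa$, and let $y$ solve

$$
\dot y=(Py-y)/\tau-\nabla f(y),\qquad y(\tau_2)=0.
$$

The maps $I-P$ and $\nabla f$ are monotone, so (9) and Itô's formula give $(\mathbb E\|X-y\|^2)^{\displaystyle\cdot}\le o(1)$. By Lemma 1, for each fixed $\tau\in(0,\tau_2]$,

$$
\limsup_{\beta\to\infty}\|X(\tau)-y(\tau)\|_{L^2}\le\kappa R/\tau_2. \tag{12}
$$

First solve the equation with $P$ replaced by the projection onto the whole line. The variables $p=y_1\cos\theta$, $q=y_2\sin\theta$ and $d=1-p-q$ satisfy

$$
\dot p=\frac{(1-\sigma)d}\tau-p,\qquad \dot q=\frac{\sigma d}\tau-\frac q\kappa,\qquad \dot d=-\frac d\tau+p+\frac q\kappa .
$$

The off-diagonal coefficients are nonnegative, so $p,q,d$ remain nonnegative. Thus $\|y\|\le1/\sin\theta$, and the projection of $y$ onto the line lies in $\mathcal D$. This solution is therefore the required one. The minimizer of $f$ on the line has nonnegative coordinates and also lies in $\mathcal D$, which justifies the value of $f^*$ in Section 5.2.

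We bound $q$ on three ranges.

- For $\tau\ge\kappa$, we have $\dot q\le(\sigma-q)/\kappa$, so $q\le\sigma$.
- For $1\le\tau\le\kappa$, we have $\dot q\le\sigma(1-q)/\tau$. Hence $1-q(1)\ge(1-\sigma)\kappa^{-\sigma}\ge e^{-1/2}-\sigma$.
- For $\tau\le1$, we have $d/\tau\le1-\dot d$. Hence the integral of $d/\tau$ over this range is at most $2$, and $q$ grows by at most $2\sigma$.

So $1-q(\tau)\ge e^{-1/2}-3\sigma$ for all $\tau\le1$.

Every $x\in\mathcal D$ satisfies $\sqrt{2f(x)}\ge|x_1|\ge1-x_2\sin\theta$. Consequently,

$$
\sqrt{2\,\mathbb Ef(x_0)}\ge1-q(\tau)-\|x_0-y(\tau)\|_{L^2}.
$$

Let $\beta\to\infty$, then $\tau\downarrow0$, then $\tau_2\to\infty$, using (12) and Lemma 2. This proves the bound of Section 5.2. Dividing by $2f^*\le1/(\kappa\sigma)$ gives

$$
\mathcal R_{\rm cvx}(\kappa)\ge\kappa\sigma\,(e^{-1/2}-3\sigma)^2\sim\frac{\kappa}{2e\ln\kappa}.\qquad\square
$$

### B.4 Proof of Theorem 3

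Each $z_i$ belongs to $\mathcal D\subseteq\mathcal X_\rho$. By Assumption 2, a scenario violated by $\hat x$ is violated by some $z_i$. The union bound gives $\operatorname{risk}(\hat x)\le k\rho$.

Let $H=f-\frac\mu2\|\cdot\|^2$, which is convex and $(L-\mu)$-smooth. Then $\Psi(\nu)=H(\bar\nu)+\frac\mu2\mathbb E_\nu\|z\|^2$. Define

$$
q_j(z)=H(y_j)+\langle\nabla H(y_j),z-y_j\rangle+\frac\mu2\|z\|^2\le f(z).
$$

Up to an additive constant, $q_j(z)=\frac\mu2\|z-u_j\|^2$. Since $t=1/(\beta\mu)$, the posterior $\pi_j=\pi_{t,u_j}$ is proportional to $e^{-\beta q_j}p_0$. Therefore

$$
\mathbb E_{\pi_j}q_j=-\frac1\beta\ln\int e^{-\beta q_j}dp_0-\frac1\beta\mathrm{KL}(\pi_j\|p_0)\le F_\beta .
$$

Set $\gamma_j=2/(j+2)$, $\nu_0=\pi_{t,0}$ and $\nu_{j+1}=(1-\gamma_j)\nu_j+\gamma_j\pi_j$. Then $\nu_j$ has mean $y_j$, and each $z_i$ has law $\nu_J$. With $\Gamma=(L-\mu)\operatorname{diam}(\mathcal D)^2$, smoothness of $H$ gives

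$$
\Psi(\nu_{j+1})\le(1-\gamma_j)\Psi(\nu_j)+\gamma_j\,\mathbb E_{\pi_j}q_j+\gamma_j^2\Gamma/2 .
$$

Subtract $F_\beta$, multiply by $(j+1)(j+2)$, and sum over $j<J$. The sum telescopes to

$$
\Psi(\nu_J)\le F_\beta+\frac{2\Gamma}{J+1}.
$$

Finally, $\mathbb E\hat x=y_J$ and $\mathbb E\|\hat x-y_J\|^2=\mathbb E[1/k]\operatorname{Var}(\nu_J)=\ell(r)\operatorname{Var}(\nu_J)$. Smoothness of $f$ and the inequality $f(y_J)\ge f^c$ give

$$
\mathbb Ef(\hat x)-f^c\le f(y_J)-f^c+\kappa\,\ell(r)\,\frac\mu2\operatorname{Var}(\nu_J)\le\alpha_\kappa(r)\big(\Psi(\nu_J)-f^c\big).\qquad\square
$$

### B.5 Proof of Theorem 4

We use the following consequence of the hardness of Smooth Label Cover.

**Lemma 3 (Briët, Regev and Saket, 2015).** For every $\eta>0$ there is an integer $q$ with the following property. Given a subspace $\mathcal H\subseteq(\mathbb R^q)^N$ described by rational linear equations, it is NP-hard to distinguish between two cases:

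- **Yes:** $\mathcal H$ contains a vector whose $N$ blocks are all standard basis vectors.
- **No:** every $u\in\mathcal H$ satisfies $\sum_{i=1}^N\|u_i\|_\infty\le\eta\sqrt N\,\|u\|$.

This is their Theorem 2.1 combined with Lemmas 3.2 and 3.3 over the reals, applied to the identity map $\ell_2^q\to\ell_\infty^q$. Their hypotheses hold with arbitrarily small soundness parameter because $\|a\|_\infty\le\|a\|_4\le\|a\|_2$. The vector in the Yes case is the one constructed in the proof of their Lemma 3.2.

*Proof of Theorem 4.* The assumptions imply $\alpha<\kappa\ell(r)$. Choose $\eta\in(0,1)$ with $\alpha<\kappa(\ell(r)-\eta^2)$, and take $q$ from Lemma 3. Choose $\rho$ so that $1/\rho$ is an integer at least $\max\{q,\eta^{-2}\}$.

*The instance.* Let $\Pi$ be the orthogonal projection onto $\mathcal H$, which is computable in polynomial time. Set

$$
f(x)=\frac1N\big(\kappa\|x\|^2-(\kappa-1)\|\Pi x\|^2\big).
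$$

This quadratic has condition number at most $\kappa$, and $f^\circ=0$.

Let $h$ equal each of the $Nq$ coordinate vectors with probability $\rho/N$, and let $h=0$ otherwise. The constraints $g(x,h)\ge0$ state that $h^\top x\le0$ and that every block $x_i$ lies in the probability simplex. They are affine in $x$.

Outside the product of simplices, the risk is $1$. Inside it,

$$
\operatorname{risk}(x)=\frac\rho N\sum_{i=1}^Ns_i,
$$

where $s_i\ge1$ counts the nonzero entries of $x_i$. So $\mathcal X_\rho$ consists exactly of the vectors whose blocks are standard basis vectors.

For uniform $p_0$, the blocks are independent under $\pi_{t,x}$, and block $i$ has probabilities $\operatorname{softmax}(x_i/t)$. The score, its Jacobian and posterior samples can therefore be simulated to any polynomial number of bits in polynomial time.

*The gap.* Suppose an algorithm has the stated guarantees, and call its output $\hat x$. In the Yes case $f^*=1$, so

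$$
\mathbb E\min\{f(\hat x),\kappa\}\le\alpha .
$$

In the No case, take $x$ in the product of simplices and put $u=\Pi x$. Then

$$
\|u\|^2=\langle x,u\rangle\le\sum_i\|u_i\|_\infty\le\eta\sqrt N\,\|u\|,
$$

so $\|\Pi x\|^2\le\eta^2N$. Also $\|x_i\|^2\ge1/s_i=\ell(s_i)$. Since $\ell$ is convex and at most $1$,

$$
\min\{f(x),\kappa\}\ge\kappa\big(\ell(\operatorname{risk}(x)/\rho)-\eta^2\big).
$$

This also holds outside the product of simplices, where the right side equals $\kappa(\rho-\eta^2)\le0$. Jensen's inequality and the monotonicity of $\ell$ now give

$$
\mathbb E\min\{f(\hat x),\kappa\}\ge\kappa\big(\ell(r)-\eta^2\big)>\alpha .
$$

The two cases separate the mean of a variable in $[0,\kappa]$ by a fixed positive gap. A constant number of independent runs distinguishes them with probability at least $2/3$. By Lemma 3, $\mathrm{NP}\subseteq\mathrm{BPP}$. $\square$
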